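\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ar}{A_{\rm r}}
\newcommand{\Lr}{\Lambda_{\rm r}}
\newcommand{\xr}{x_{\rm r}}
\newcommand{\ud}{u_{\rm drj}}
\newcommand{\ubd}{\bar u_{\rm drj}}
\newcommand{\fbd}{\bar f_{\rm drj}}
\newcommand{\phd}{\varphi_{\rm drj}}
\newcommand{\edu}{e_{d_u}}
\newcommand{\epdu}{\epsilon_{d_u}}
\newcommand{\bdd}{b_{e_{\dot{\hat d}}}}
\newcommand{\badp}{\beta_{\rm adp}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{A Short Proof of a Corrected Tracking Bound\\
for Adaptive Control with Rate-Limited Integral Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

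\begin{document}
\maketitle

\begin{abstract}
This paper revisits the tracking bound stated by Chen and Woolsey for model reference adaptive control with a disturbance observer and magnitude- and rate-limited integral action. When both limits are eventually inactive, the tracking error is the output of two stable linear filters in cascade, driven by the observer error. An ultimate bound then follows by variation of constants. The original theorem is false as printed, and two counterexamples show what must change. It needs a hypothesis on the rate limit, which its proof uses tacitly. Its Lyapunov constant must also be replaced, in general, by the peak-to-peak gain of the reference model, which is the best possible constant. With both limits eventually inactive and the input vector scaled to unit length, we recover the original tolerance whenever this gain is at most the Lyapunov constant, as in the original example. For the root-mean-square error we recover it without the condition on the gain.
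\end{abstract}

\section{Introduction}
Model reference adaptive control (MRAC) compensates for constant unknown parameters. Disturbance observer-based control \cite{Li} estimates what a nominal model leaves out and cancels it through the input. Chen and Woolsey \cite{CW} combine the two, passing the cancellation through an integrator whose magnitude and rate are limited. Their main result \cite[Thm.~1]{CW} asserts an explicit tracking tolerance whenever the magnitude limit is eventually inactive. Its proof, the only one we know of, first expresses the error in the disturbance estimate through the parameter errors. It then bounds that expression and inserts the bound into the MRAC Lyapunov function, where the adaptation rules cancel the parameter errors.

A more direct analysis is customary for non-adaptive designs. There one writes the tracking error as the response of the desired dynamics to the error in estimating a lumped disturbance; see \cite{ZR} and, closest to our argument, \cite[Eq.~(14) and Thm.~1]{HCX}. Our observation is that the same can be done for the adaptive scheme of \cite{CW}. Its disturbance estimate contains the whole adaptive feedback, so that feedback drops out of the error equation by substitution. The analysis of the disturbance estimate error in \cite[Eqs.~(18)--(22)]{CW} becomes unnecessary, and no Lyapunov function enters the tracking estimate. We keep from \cite{CW} the scalar filter equation for the integral action. The other ingredient is the classical peak-to-peak gain of a linear system \cite{DV}, which is also central to $\mathcal L_1$ adaptive control \cite{HC}.

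We do not prove \cite[Thm.~1]{CW} verbatim, because that statement is false. With the input vector scaled to unit length, its tolerance has the form $\gamma_P M$, where $\gamma_P$ comes from the Lyapunov equation and $M$ collects the estimation error bounds. Assuming that both limits are eventually inactive, we prove the tolerance $\gamma M$, where $\gamma$ is the peak-to-peak gain. No smaller constant can replace $\gamma$, and the hypothesis on the rate limit cannot be dropped. Under that hypothesis we therefore obtain the original tolerance for every choice of reference model and Lyapunov matrix for which it is valid in general, namely those with $\gamma\le\gamma_P$.

Sections~\ref{sec:system}--\ref{sec:rejection} recall the plant, the observer and the disturbance-rejection term. Section~\ref{sec:performance} proves the tracking bound. Section~\ref{sec:example} compares $\gamma$ with $\gamma_P$ for two reference models, including the one in \cite{CW}. The counterexamples are in Section~\ref{sec:remarks}, and Section~\ref{sec:conclusions} concludes.

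\section{The system and the control framework}\label{sec:system}
The setting is that of \cite{CW}. The plant and the reference model are
\begin{align}
\dot x&=Ax+b\Lambda\big(V^T\phi_V(x)+W^T\phi_W(x)+u+d\big),\label{eq:plant}\\
\dot x_{\rm r}&=\Ar\xr+b\Lr r,\label{eq:model}
\end{align}
with $x,\xr\in\mathbb R^n$ and scalar $u,d,r$. The constants $A,V,W,\Lambda$ are unknown, apart from the sign of $\Lambda$. The matrix $\Ar$ is Hurwitz, $b$, $\Lambda$ and $\Lr$ are nonzero, and $d$ and $r$ are bounded. The functions $r,\phi_V,\phi_W$ are piecewise continuously differentiable. With $e:=x-\xr$, a tolerance $\epsilon_{\rm r}$ is achieved if, for some finite $T_{\rm r}$,
\begin{equation}\label{eq:goal}
\norm{e(t)}\le\epsilon_{\rm r}\qquad\forall\,t\ge T_{\rm r}.
\end{equation}
As in \cite{CW}, we study closed-loop solutions defined for all $t\ge0$ along which the chain rule applies. Differential equations and bounds on their right-hand sides are understood almost everywhere.

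\begin{asmp}[Matching]\label{as:match}
For some constants $k_x^*$ and $k_{\rm r}^*$, we have $\Ar=A+b\Lambda k_x^{*T}$ and $\Lr=\Lambda k_{\rm r}^*$.
\end{asmp}

Let $P$ and $Q:=-(\Ar^TP+P\Ar)$ be positive definite, and let $\lambda_Q$ be the least eigenvalue of $Q$. Form the columns $\theta:=(k_x^*,k_{\rm r}^*,V,W)$ and $\Phi:=(x,r,-\phi_V(x),-\phi_W(x))$. The controller is
\begin{equation}\label{eq:control}
u=\hat\theta^T\Phi+\ud,\qquad
\dot{\hat\theta}=\Gamma\proj(\hat\theta,v),\qquad
v:=-\sgn(\Lambda)\,\Phi\,e^TPb.
\end{equation}
Here $\hat\theta=(\hat k_x,\hat k_{\rm r},\hat V,\hat W)$, the gain $\Gamma$ is block diagonal and positive definite, and $\ud$ is the bounded signal defined in Section~\ref{sec:rejection}. The projection operator \cite{PP} acts on each block. With $\tilde\theta:=\hat\theta-\theta$, it satisfies $\tilde\theta^T\proj(\hat\theta,v)\le\tilde\theta^Tv$. As in \cite{CW}, it is designed so that eventually
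\begin{equation}\label{eq:par}
\|\tilde k_x\|\le b_{k_x},\quad |\tilde k_{\rm r}|\le b_{k_{\rm r}},\quad
\|\tilde V\|\le b_V,\quad \|\tilde W\|\le b_W,
\end{equation}
where the four bounds are positive constants.

We normalize $\norm b=1$. Dividing $b$ by its length and multiplying $\Lambda$, $\Lr$ and $\Gamma$ by that length changes no trajectory.\footnote{Two powers of $\norm b$ in the constants of \cite[Eqs.~(23), (32)]{CW} do not respect this invariance. We always evaluate those constants after normalizing. The example in \cite{CW} already has $\norm b=1$.}

The following standard fact, also recorded in \cite{CW}, is needed only to know that the constants in the tolerance are finite.

\begin{lem}\label{lem:bounded}
Under Assumption~\ref{as:match} and the control law \eqref{eq:control}, $x$ is bounded.
\end{lem}
\begin{proof}
Matching gives $\dot e=\Ar e+b\Lambda(\tilde\theta^T\Phi+\ud+d)$. Hence $L:=e^TPe+|\Lambda|\tilde\theta^T\Gamma^{-1}\tilde\theta$ satisfies $\dot L\le-\lambda_Q\norm e^2+2\Lambda e^TPb\,(\ud+d)$. Since $\tilde\theta$, $\ud$ and $d$ are bounded, a large $L$ forces a large $\norm e$ and so $\dot L<0$. Thus $L$, $e$ and $x=e+\xr$ are bounded.
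\end{proof}

\section{The disturbance observer}\label{sec:observer}
Given a nominal parameter $V_{\rm r}$, the \emph{lumped disturbance} $d_u$ is defined by writing \eqref{eq:plant} as
\begin{equation}\label{eq:lumped}
\dot x=\Ar x+b\Lr\big(V_{\rm r}^T\phi_V(x)+u\big)+d_u.
\end{equation}

\begin{asmp}[Observer]\label{as:obs}
The error $\edu:=\hat d_u-d_u$ of an observer $\dot{\hat d}_u=f_{\rm DO}(\hat d_u,h(x))$ satisfies, along the closed-loop solution,
\[
\norm{\edu(t)}\le\max\big\{\beta(\norm{\edu(t_0)},t-t_0),\ \epdu\big\},\qquad t\ge t_0,
\]
for a class $\mathcal{KL}$ function $\beta$ and a constant $\epdu>0$.
\end{asmp}

The \emph{disturbance estimate} $\hat d$ is defined in \cite[Eq.~(17)]{CW} by
\begin{equation}\label{eq:dhat}
b\Lr\hat d=\hat d_u+b\Lr\psi,\qquad
\psi(x,r,\hat\theta):=\hat\theta^T\Phi+V_{\rm r}^T\phi_V(x)-r.
\end{equation}
This definition presupposes that $\hat d_u$ is a multiple of $b$. By matching, so is $d_u$, and therefore $\edu=bb^T\edu$.

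\section{The disturbance-rejection term}\label{sec:rejection}
The derivative of $\hat d$ involves $\dot x$, which is not measured. The controller uses instead the signal $\dot{\hat d}^*$ obtained by differentiating \eqref{eq:dhat} and evaluating $\dot x$ from \eqref{eq:lumped} with $\hat d_u$ in place of $d_u$. This replaces $\dot x$ by $\dot x+\edu$, so
\begin{equation}\label{eq:star}
\dot{\hat d}^*=\dot{\hat d}+\psi_x\edu,\qquad
\psi_x:=\frac{\partial\psi}{\partial x}
=\hat k_x^T-(\hat V-V_{\rm r})^T\phi_V'(x)-\hat W^T\phi_W'(x),
\end{equation}
where primes denote Jacobians. Fix positive constants $k_\eta$, $\ubd$ and $\fbd$. While $|\ud|<\ubd$, the integral action is
\begin{equation}\label{eq:integral}
\dot u_{\rm drj}=\sat(\phd),\qquad
\phd:=-k_\eta\eta-\dot{\hat d}^*,\qquad
\eta:=\ud+\hat d,
\end{equation}
where $\sat$ clips its argument to $[-\fbd,\fbd]$. On reaching the magnitude limit, $\ud$ is reset to $-\hat d$ if $|\hat d|<\ubd$, and to $0$ otherwise.

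Fix any time $T$ after which \eqref{eq:par} holds and $\norm{\edu}\le\epdu$. The constants of \cite{CW} are
\begin{align*}
\bdd&:=\epdu\sup_{t\ge T}\Big(\norm{k_x^*}+b_{k_x}
 +(\norm{V-V_{\rm r}}+b_V)\norm{\phi_V'(x)}
 +(\norm W+b_W)\norm{\phi_W'(x)}\Big),\\
\badp&:=\sup_{t\ge T}\Big(b_{k_x}\norm x+b_{k_{\rm r}}|r|
 +b_V\norm{\phi_V(x)}+b_W\norm{\phi_W(x)}\Big),\\
\epsilon_\eta&:=\bdd/k_\eta,\qquad
b_{e_d}:=\badp+\big(\epdu+|\Lambda-\Lr|\epsilon_\eta\big)/|\Lambda|.
\end{align*}
The suprema are not written in \cite{CW}. They make the tolerance a constant, as \eqref{eq:goal} requires, and they are finite by Lemma~\ref{lem:bounded}. By \eqref{eq:par} and the triangle inequality, $|\psi_x\edu|\le\bdd$ for $t\ge T$.

\section{Performance analysis}\label{sec:performance}
Let $g(s):=\exp(\Ar s)b$, and put
\[
M:=|\Lambda|\Big(\frac{\bdd}{k_\eta}+b_{e_d}\Big),\qquad
\gamma_P:=\frac{2\norm{Pb}}{\lambda_Q},\qquad
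\gamma:=\max_{\norm c=1}\int_0^\infty|c^Tg(s)|\,ds.
\]
All three numbers are positive and finite. In this notation, \cite[Thm.~1]{CW} asserts \eqref{eq:goal} with $\epsilon_{\rm r}=\gamma_PM$ provided that eventually $|\ud|<\ubd$. The first line of its proof takes $\sat(\phd)=\phd$, so the rate limit is treated as inactive too. We state this hypothesis explicitly.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:match} and~\ref{as:obs} hold, with $\norm b=1$. Suppose that $|\ud|<\ubd$ and $|\phd|\le\fbd$ for all $t$ beyond some $t^*$. Then
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\norm{e(t)}\le\gamma\big(|\Lr|\epsilon_\eta+\epdu\big).
\end{equation}
Moreover, \eqref{eq:goal} holds with $\epsilon_{\rm r}=\gamma M$. In particular, if $\gamma\le\gamma_P$, it holds with
\[
\epsilon_{\rm r}=\gamma_PM=\frac2{\lambda_Q}\Big(\frac{\bdd}{k_\eta}+b_{e_d}\Big)\norm{\Lambda Pb}.
\]
\end{thm}

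\begin{proof}
Subtracting \eqref{eq:model} from \eqref{eq:lumped} gives $\dot e=\Ar e+b\Lr(\psi+\ud)+d_u$. By \eqref{eq:dhat}, $b\Lr\psi=b\Lr\hat d-\hat d_u$. Therefore
\begin{equation}\label{eq:e}
\dot e=\Ar e+bw,\qquad w:=\Lr\eta-b^T\edu.
\end{equation}
For $t\ge t^*$, equations \eqref{eq:star} and \eqref{eq:integral} give
\begin{equation}\label{eq:eta}
\dot\eta=-k_\eta\eta-\psi_x\edu.
\end{equation}
The forcing in \eqref{eq:eta} is eventually at most $\bdd$ in magnitude. Hence $\limsup|\eta|\le\epsilon_\eta$, and
\[
\bar w:=\limsup_{t\to\infty}|w|\le|\Lr|\epsilon_\eta+\epdu\le M-|\Lambda|\badp,
\]
where the last step is $|\Lr|\le|\Lambda|+|\Lambda-\Lr|$. For a unit vector $c$ and $t\ge t_1$, variation of constants in \eqref{eq:e} yields
\[
c^Te(t)=c^T\exp\big(\Ar(t-t_1)\big)e(t_1)+\int_0^{t-t_1}c^Tg(s)\,w(t-s)\,ds.
\]
Maximize over $c$, let $t\to\infty$, and then let $t_1\to\infty$. This gives $\limsup\norm e\le\gamma\bar w$, and \eqref{eq:main} follows.

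Finally, $\bar w<M$. This is clear if $\badp>0$. If $\badp=0$, then $x$ and $r$ vanish for $t\ge T$, so $\dot e=\Ar e$ and $\bar w=0$. Thus $\limsup\norm e<\gamma M$, which gives a finite $T_{\rm r}$.
\end{proof}

The bound \eqref{eq:main} does not contain $\badp$, the term to which \cite[Sec.~7]{CW} attributes the gap between its tolerance and the simulated error.

The argument in \cite{CW} ends by showing that a Lyapunov function does not increase while $\norm e\ge\gamma_PM$. This does not keep $e$ inside the ball of that radius, because the ball is not a sublevel set. The usual consequences of such an inequality (compare \cite[Sec.~4.8]{Khalil}) also follow from \eqref{eq:e}, with no condition on $\gamma$.

\begin{cor}\label{cor:all}
Under the hypotheses of Theorem~\ref{thm:main}, whether or not $\gamma\le\gamma_P$,
\[
\limsup_{t\to\infty}\Big(\frac1t\int_0^t\norm{e(s)}^2ds\Big)^{1/2}<\gamma_PM,
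\]
and \eqref{eq:goal} holds with $\epsilon_{\rm r}=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}\;\gamma_PM$.
\end{cor}
\begin{proof}
Choose $m$ with $\bar w<m<M$. For large $t$, equation \eqref{eq:e} gives
\[
\frac{d}{dt}\,e^TPe\le-\lambda_Q\norm e\big(\norm e-\gamma_Pm\big)
\le\frac{\lambda_Q}2\big(\gamma_P^2m^2-\norm e^2\big).
\]
Integration proves the first claim. If $e^TPe\ge\lambda_{\max}(P)(\gamma_PM)^2$, then $\norm e\ge\gamma_PM$, so the derivative is at most $-\lambda_Q\gamma_P^2M(M-m)$. Hence $e^TPe$ falls below that level in finite time and never exceeds it again. This proves the second claim.
\end{proof}

\section{Example: Two mass-spring-damper reference models}\label{sec:example}
Let $b=(0,1)^T$. The design in \cite[Sec.~7]{CW} uses
\[
\Ar=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad
P=\begin{bmatrix}1.5&0.5\\0.5&1\end{bmatrix},
\]
so $Q=I$ and $\gamma_P=\sqrt5$. Here
$\norm{g(s)}^2=\exp(-s)\big(\frac43-\frac13\cos\sqrt3s-\frac1{\sqrt3}\sin\sqrt3s\big)$.
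The Cauchy--Schwarz inequality gives
\[
\gamma^2\le\int_0^\infty\exp(-s/2)\,ds\int_0^\infty\exp(s/2)\norm{g(s)}^2ds
=2\Big(\frac83-\frac2{39}-\frac4{13}\Big)=\frac{60}{13}<5.
\]
Theorem~\ref{thm:main} therefore proves the original tolerance for this design whenever both limits are eventually inactive.

A stiffer spring reverses the comparison. Take
\begin{equation}\label{eq:stiff}
\Ar=\begin{bmatrix}0&1\\-10&-2\end{bmatrix},\qquad
P=\begin{bmatrix}114&2\\2&11\end{bmatrix},
\end{equation}
so $Q=40I$ and $\gamma_P=\sqrt5/4<0.56$. Now $g=(q,\dot q)^T$ with $q(s)=\frac13\exp(-s)\sin3s$. Between consecutive zeros, the variation of $q$ is at least twice its magnitude at the midpoint. Hence
\[
\gamma\ge\int_0^\infty|\dot q|\,ds
\ge\frac23\sum_{j=0}^\infty\exp\Big(-\frac{(2j+1)\pi}6\Big)
=\frac1{3\sinh(\pi/6)}>0.6>\gamma_P.
\]

\section{Remarks on the roles of $\gamma$ and the rate limit}\label{sec:remarks}
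This section shows that both changes to \cite[Thm.~1]{CW} are needed. It plays no part in the proof of Theorem~\ref{thm:main}.

In both constructions we take $A=\Ar$, $\Lambda=\Lr=1$ and $\phi_V=\phi_W=0$. Then $k_x^*=0$, $d_u=bd$ and $\psi=\tilde\theta^T\Phi$. The signals $e$, $\tilde\theta$, $\hat d_u$ and $\ud$ start at zero. The gain $\Gamma$ is a multiple of the identity, and the projection sets are balls of a small radius $\delta$ about the true parameters. In this situation the projection keeps each block in its ball and satisfies $\|\proj(\hat\theta,v)\|\le\norm v$ \cite{PP}. All four bounds in \eqref{eq:par} are thus equal to $\delta$. Every $O(\cdot)$ below refers to $\delta\to0$ and is uniform in $t$.

The first construction adapts the classical worst-case input for the peak-to-peak gain \cite{DV}.

\begin{prop}\label{prop:sharp}
Fix $\Ar$, a unit vector $b$, $P$, $k_\eta$, $\ubd$, $\fbd$ and a number $\gamma_0<\gamma$. There is a closed loop with these data, satisfying Assumptions~\ref{as:match} and~\ref{as:obs}, in which neither limit is ever active and $\limsup\norm e>\gamma_0M$.
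\end{prop}
\begin{proof}
Let $c$ attain the maximum defining $\gamma$. There is a smooth $\tau$-periodic function $p$ with $|p|\le1$ and
\[
\gamma_1:=\int_0^\infty c^Tg(s)\,p(-s)\,ds>\gamma_0.
\]
Indeed, take $\tau$ large and let $p(-s)$ approximate $\sgn(c^Tg(s))$ in $L^1(0,\tau)$. Set $d=\delta p$, $r=0$, $\xr=0$ and $\Gamma=I$, and use the observer $\dot{\hat d}_u=-\hat d_u/\delta$.

The observer error obeys $\dot e_{d_u}=-\edu/\delta-b(p+\delta\dot p)$. From any initial value, therefore,
\[
\norm{\edu(t)}\le\exp\big(-(t-t_0)/\delta\big)\norm{\edu(t_0)}+\delta+\delta^2\max|\dot p|.
\]
For $a_1,a_2\ge0$ we have $a_1+a_2\le\max\{(1+1/\delta)a_1,(1+\delta)a_2\}$. So Assumption~\ref{as:obs} holds with $\epdu=\delta+O(\delta^2)$.

From our initial state, $\hat d_u=0$ and $\edu=-bd$ for all time. Run the loop with both limits removed. Since $\psi_x=\hat k_x^T=O(\delta)$, equation \eqref{eq:eta} gives $\eta,\dot\eta=O(\delta^2)$. Then \eqref{eq:e} gives $e,\dot e=O(\delta)$, and \eqref{eq:control} gives $\dot{\hat k}_x=O(\delta^2)$. Thus $\ud=\eta-\hat k_x^Te$ and its derivative are $O(\delta^2)$. For small $\delta$ neither limit is reached, so this is also the solution of the limited loop.

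Both $\badp$ and $\epsilon_\eta$ are $O(\delta^2)$, so $M=\delta+O(\delta^2)$. Since $w=\delta p+O(\delta^2)$, for positive integers $j$ we have
\[
c^Te(j\tau)=\delta\int_0^{j\tau}c^Tg(s)\,p(-s)\,ds+O(\delta^2).
\]
Hence $\limsup\norm e\ge\gamma_1\delta-O(\delta^2)>\gamma_0M$ for small $\delta$.
\end{proof}

Taking \eqref{eq:stiff} and $\gamma_0=\gamma_P$ gives a counterexample to \cite[Thm.~1]{CW}. More generally, fix $\Ar$, $b$ and $P$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}, the tolerance $\gamma_PM$ is valid for all admissible loops with eventually inactive limits if and only if $\gamma\le\gamma_P$.

The second construction shows that an inactive magnitude limit alone is not enough, even when $\gamma=\gamma_P$.

\begin{prop}\label{prop:rate}
There is a scalar closed loop, satisfying Assumptions~\ref{as:match} and~\ref{as:obs}, in which $|\ud|<\ubd$ for all $t$ and $\gamma M=\gamma_PM<1/10$, but $\limsup|e|>1/4$.
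\end{prop}
\begin{proof}
Take $\Ar=-1$ and $b=P=k_\eta=1$, so that $\gamma=\gamma_P=1$. Let $\Gamma=\delta I$, $\ubd=2$, $\fbd=1/4$, and
\[
d=\sin t,\qquad r=200\cos t,\qquad \xr=100(\sin t+\cos t),\qquad
\dot{\hat d}_u=-\hat d_u+x/100.
\]
Direct substitution gives
\begin{equation}\label{eq:scalar}
\dot e=-e+\ud+\sin t+\psi,\qquad \dot e_{d_u}=-\edu+e/100.
\end{equation}
Since $|\ud|\le2$ and $|\psi|\le\delta(|e|+342)$, we have $|e|\le4$ for small $\delta$. Hence $|\edu(t)|\le\exp(t_0-t)|\edu(t_0)|+0.04$. As $a+0.04\le\max\{5a,0.05\}$, Assumption~\ref{as:obs} holds with $\epdu=0.05$. It follows that $M=0.05+O(\delta)$.

Both $\tilde\theta$ and $\dot{\hat\theta}$ are $O(\delta)$, so $\hat d=\hat d_u+O(\delta)$ and $\dot{\hat d}^*=\dot{\hat d}_u+O(\delta)$. Consequently $\phd=-\ud-x/100+O(\delta)$. Since $|x|<146$, the signs of $\phd$ and $\ud$ are opposite whenever $|\ud|\ge3/2$. So $|\ud|\le3/2<\ubd$ for all time.

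Multiply the first equation in \eqref{eq:scalar} by $\sin t$ and integrate by parts over $I_j=[2\pi j,2\pi(j+1)]$. Using $|\dot u_{\rm drj}|\le1/4$, we find
\[
\pi=\int_{I_j}e\,(\sin t-\cos t)\,dt+\int_{I_j}\dot u_{\rm drj}\,(1-\cos t)\,dt+O(\delta)
\le4\sqrt2\max_{I_j}|e|+\frac\pi2+O(\delta).
\]
Thus $\limsup|e|\ge\pi/(8\sqrt2)-O(\delta)>1/4$ for small $\delta$.
\end{proof}

Rate saturation is harmless if the limit is faster than the estimate. Suppose that eventually $|\ud|<\ubd$ and $|\dot{\hat d}|\le\fbd-\mu$ for some $\mu>0$. Since $\sat(z)\le\max\{z,-\fbd\}$, for large $t$ we have
\[
\dot\eta\le\max\{-k_\eta\eta+\bdd,\,-\mu\},
\]
and the same inequality holds for $-\eta$. Hence $\limsup|\eta|\le\epsilon_\eta$. This was the only use of the hypothesis on $\phd$, so the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:all} hold in this case too.

\section{Conclusions}\label{sec:conclusions}
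In the controller of Chen and Woolsey, the definition of the disturbance estimate removes the adaptive feedback from the tracking error equation. When both limits on the integral action are eventually inactive, two linear estimates give the tolerance $\gamma M$, and the constant $\gamma$ cannot be lowered. Under the same hypothesis, the originally stated tolerance $\gamma_PM$ bounds the asymptotic root-mean-square error, and it eventually bounds the error itself if $\gamma\le\gamma_P$. The latter conclusion can fail if either this inequality or the hypothesis on the rate limit is omitted.

\begin{thebibliography}{9}

\bibitem{Li}
S.~Li, J.~Yang, W.-H.~Chen, X.~Chen,
\emph{Disturbance Observer-Based Control: Methods and Applications}, CRC Press, 2014.

\bibitem{CW}
Y.-C.~Chen, C.~Woolsey,
Adaptive control with rate-limited integral action for systems with matched, time-varying uncertainties,
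arXiv:2503.07971, 2025.

\bibitem{ZR}
Q.-C.~Zhong, D.~Rees,
Control of uncertain LTI systems based on an uncertainty and disturbance estimator,
\emph{J. Dyn. Syst. Meas. Control} 126 (2004) 905--910.

\bibitem{HCX}
W.~Hu, E.~F.~Camacho, L.~Xie,
Output feedback control based on state and disturbance estimation,
arXiv:1801.06058, 2018.

\bibitem{DV}
C.~A.~Desoer, M.~Vidyasagar,
\emph{Feedback Systems: Input-Output Properties}, Academic Press, 1975.

\bibitem{HC}
N.~Hovakimyan, C.~Cao,
\emph{$\mathcal L_1$ Adaptive Control Theory: Guaranteed Robustness with Fast Adaptation}, SIAM, 2010.

\bibitem{PP}
J.-B.~Pomet, L.~Praly,
Adaptive nonlinear regulation: estimation from the Lyapunov equation,
\emph{IEEE Trans. Automat. Control} 37 (1992) 729--740.

\bibitem{Khalil}
H.~K.~Khalil,
\emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\end{thebibliography}
\end{document}
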